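\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lap}{\mathsf{Lap}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{problem}{Problem}[section]

\title{Differentially Private Set Union for Jointly Owned Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

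\begin{document}
\maketitle

\begin{abstract}
\noindent Algorithms for differentially private set union assume that each piece of data belongs to one user. The e-mails and conversations that motivate them belong to several. We study set union when each record has up to $r$ owners, and the output must hide a user together with every record that the user co-owns. In particular, who shares records with whom is private. The usual ways of limiting contributions fail here, because one user can change the contributions of arbitrarily many others.

We give a polynomial-time algorithm that is $(\eps,\delta)$-differentially private on all such databases, for $\eps\le1$, with no limit on the records or items per user. We compare it with the best non-private allocation of unit quadratic budgets, under an explicit rule for charging shared records that reduces to the usual $\ell_2$ budget when $r=1$. On every database of size at most a parameter $N$, the algorithm releases in expectation at least $1-\alpha$ times as many items as this allocation can raise to weight
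$\Gamma=O\big(r^{3/2}\alpha^{-1/2}\eps^{-2}\log^{7.5}(N/\alpha\delta)\big)$.
For constant $r$, $\alpha$ and $\eps$, this threshold is optimal up to the polylogarithmic factor.

The algorithm assigns prices to users through an $\ell_2$-contractive map and adds noise along the derivative of the histogram with respect to the prices. Privacy then depends on how fast this derivative changes, and no bound on the sensitivity of the histogram is needed. The same method releases sums of jointly owned vectors. Its isotropic noise does not grow with the number of users who must be discarded to meet a contribution bound.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Before a private text corpus can be analyzed, one has to decide which of its words and phrases may be published. Gopi, Gulhane, Kulkarni, Shen, Shokouhi and Yekhanin~\cite{GGK20} formulated this task as \emph{differentially private set union} (DPSU), with reply suggestion for e-mail and dialog systems as the motivating applications. In their model each user holds a set of items, and removing the user leaves everybody else's set unchanged.

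An e-mail, however, concerns its recipients as well as its sender. If many people write to the same patient about her diagnosis, then protecting each sender does not protect the patient. The list of her correspondents may be sensitive too. We therefore use the following model, which is node-level privacy~\cite{BBDS13,KNRS13} for the hypergraph of owners.

\begin{definition}[Jointly owned data]
A database $D=(V,E)$ consists of a finite set $V$ of users and a finite collection $E$ of records. A record $e$ has a nonempty set of at most $r$ owners in $V$ and a finite set $W_e$ of items from a universe $U$. We write $j\in e$ when $j$ owns $e$. The \emph{size} of $D$ is $\sum_e|W_e|$. The database $D-i$ is obtained by deleting user $i$ and all records that $i$ owns. An algorithm $\mathcal A$ is $(\eps,\delta)$-differentially private (DP)~\cite{DR14} if
\[
\Pr[\mathcal A(D_1)\in\mathcal S]\le e^{\eps}\Pr[\mathcal A(D_2)\in\mathcal S]+\delta
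\]
for every event $\mathcal S$, whenever $\{D_1,D_2\}=\{D,D-i\}$ for some $D$ and $i$.
\end{definition}

The bound $r$ can be enforced by discarding records with more owners, since this commutes with deleting a user. Throughout, $0<\eps\le1$ and $0<\delta\le1/2$.

\begin{problem}[DPSU for jointly owned data]
Design an $(\eps,\delta)$-DP algorithm that outputs a large set $S\subseteq\bigcup_eW_e$.
\end{problem}

To say what ``large'' means, we follow the knapsack view of~\cite{GGK20}. Items are bins, each user has a unit $\ell_2$ budget, and the aim is to fill many bins to a threshold. We compare with the best filling that can be found with full knowledge of the data and no regard for privacy.

\begin{definition}[Offline optimum]
\label{def:opt}
An \emph{allocation} gives a weight $w_{e,u}\ge0$ to each record $e$ and item $u$, with $w_{e,u}=0$ unless $u\in W_e$. Let $w_{j,u}=\sum_{e\ni j}w_{e,u}$ be the share of user $j$ in item $u$. The allocation is \emph{feasible} if every user $i$ satisfies
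\[
\cost_i(w):=\sum_u\sum_{e\ni i}w_{e,u}\cdot\max_{j\in e}w_{j,u}\ \le\ 1 .
\]
$\OPT_\Gamma(D)$ is the maximum, over feasible allocations, of the number of items with $\sum_ew_{e,u}\ge\Gamma$.
\end{definition}

Three cases explain this charging rule.
\begin{enumerate}
\item If $r=1$, then $\cost_i(w)=\sum_uw_{i,u}^2$. This is the $\ell_2$ budget of~\cite{GGK20}.
\item Suppose that for each item we use only records with pairwise disjoint owners, so that nobody vouches for an item twice. Then $\cost_i(w)$ is the sum of the squared weights on the records of $i$.
\item Suppose that we keep at most $b$ records per user, by any method, and each kept record spreads a vector of $\ell_2$ norm at most $1/b$ over its items, by any policy. This is the natural approach when ownership is public. Each vector $(w_{j,u})_u$ then has norm at most $1$, so $\cost_i(w)\le\sqrt r$ by Cauchy--Schwarz. Hence $r^{-1/4}w$ is feasible.
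\end{enumerate}

Our main result is that a private algorithm can nearly match the offline optimum on every database up to a given size.

\begin{theorem}[Set union]
\label{thm:main}
For all $r\ge1$, $N\ge2$ and $\alpha\in(0,1)$, there is a polynomial-time algorithm that outputs a set $S\subseteq\bigcup_eW_e$ and is $(\eps,\delta)$-DP on all databases with at most $r$ owners per record. On every such database of size at most $N$,
\[
\E|S|\ \ge\ (1-\alpha)\,\OPT_\Gamma(D),\qquad\text{where}\quad
\Gamma=O\!\left(\frac{r^{3/2}\log^{7.5}(N/\alpha\delta)}{\sqrt\alpha\,\eps^2}\right).
\]
\end{theorem}

For example, suppose that for each item of a set $A$ we can pick $\Gamma\sqrt\Delta$ or more records that contain it and have pairwise disjoint owners, in such a way that no user is picked for more than $\Delta$ items. Then $\E|S|\ge(1-\alpha)|A|$. The algorithm does not know $A$, $\Delta$ or the picked records, and the same users may own many other records and items. The theorem concerns the number of released items, which need not be the items of $A$. Theorem~\ref{thm:utility} also gives a guarantee for individual items.

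Our second result applies the same method to sums.

\begin{theorem}[Sums]
\label{thm:sums}
Suppose each record has at most $r$ owners and carries a vector $v_e\in\R^n$ with $\norm{v_e}_2\le1$. For every $b\ge1$ there is a polynomial-time $(\eps,\delta)$-DP algorithm whose output has the form $X+\cN(0,\tau^2I)$, with $\tau=O(rb\log^{3/2}(1/\delta)/\eps^2)$. For every set $T$ of users whose deletion leaves each user with at most $b$ records,
\[
\Big(\E\Big\lVert X-\sum_{e\in D-T}v_e\Big\rVert_2^2\Big)^{1/2}
=O\Big(rb\,\big(|T|+\eps^{-1}\sqrt{|T|\log(1/\delta)}\big)\Big).
\]
\end{theorem}

The paper makes three contributions.
\begin{itemize}
\item We introduce \emph{price policies} and prove a meta-theorem about their privacy (Section~\ref{sec:meta}).
\item We derive two algorithms from it. \textsc{Price Laplace} gives Theorem~\ref{thm:main} (Section~\ref{sec:laplace}), and \textsc{Price Gaussian} gives Theorem~\ref{thm:sums} (Section~\ref{sec:gaussian}).
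\item We check by standard arguments that, for constant $r$, $\alpha$ and $\eps$, the threshold $\Gamma$ is optimal up to logarithmic factors. So is the growth as $\sqrt\Delta$ in the example, provided $\delta\le1/\sqrt\Delta$ (Section~\ref{sec:lower}).
\end{itemize}
The results are theoretical. The constants and logarithmic factors are large, and we do not know whether the dependence on $r$ or the factor $\eps^{-2}$ is necessary.

\subsection{Baseline algorithms}

Let $W_j=\bigcup_{e\ni j}W_e$. The direct adaptation of the \textsc{Weighted Gaussian} algorithm of~\cite{GGK20} lets record $e$ give each of its items the weight $\min_{j\in e}|W_j|^{-1/2}$. This is not private, even for $r=2$. Take $k$ disjoint pairs of users, each owning one record with the single item $u$. The weight of $u$ is $k$. Now add a user who shares a record of $M$ other items with one member of every pair. The weight of $u$ drops to $k/\sqrt{M+1}$. For large $k$ and $M\gg k^2$, the release of $u$ reveals whether this user is present, although the user never held $u$. Sampling a fixed number of items per user, or discarding users with too many items, fails on the same example.

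A second baseline treats each item separately. The fractional matching number of the records containing $u$ has sensitivity one, so it can be tested privately. But composing these tests makes the threshold grow with the total number of items released. In Theorem~\ref{thm:main} the number of records needed grows only with the number of items for which a single user is needed.

\medskip\noindent\textbf{Related Work:}
For $r=1$, thresholding noisy counts goes back to~\cite{KKMN09}, and the case of one item per user is solved in~\cite{DVGM22}. The contractive policies of~\cite{GGK20} were followed by parallel algorithms~\cite{SDH23,CCEZ25}, better release rules~\cite{HM26}, and further work on set union and $n$-gram extraction~\cite{KGKY21,Kul26}. Absolute utility guarantees are known for the ratio to a dataset-specific upper bound~\cite{DKK25} and for missing mass~\cite{DJR26}. In all of these works a record has one owner.

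Ganesh et al.~\cite{GMM25} study learning from records attributed to several users, and Cohen-Addad et al.~\cite{CELZ25} give a scalable way to bound contributions in that setting. The privacy notion of~\cite{GMM25} holds the ownership hypergraph fixed. When the hypergraph is private, there are linear programming methods for scalar queries~\cite{KNRS13,CZ13,DFY22} and a convex programming method for degree distributions~\cite{RS16}. The general-purpose methods we know of for many outputs either add noise that grows with the distance to a bounded-degree input~\cite{BBDS13}, or test or arrange that this distance is small~\cite{DSY23,JSW24}. On inputs that already meet the degree bound, testing gives a better dependence on $\eps$ than ours. Theorem~\ref{thm:main} applies even when every user is far above the bound. We know of no earlier guarantee of this kind for any $r\ge2$.

\subsection{Our techniques}
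\label{sec:techniques}

We give each user $j$ a \emph{price} $y_j\ge0$ and discount a record according to its total price $y(e)=\sum_{j\in e}y_j$. Overused users get high prices, and a price of $1$ has the same effect as deletion. We write $y_{-i}$ for $y$ without its $i$th coordinate.

\begin{definition}[Price policy]
\label{def:policy}
A price policy assigns two objects to each database $D=(V,E)$. The \emph{potential} $\Phi_D:\R_{\ge0}^V\to[0,\infty]$ is convex, lower semicontinuous and somewhere finite. The \emph{histogram} $F_D:\R^V\to\R^U$ is continuously differentiable, and all but finitely many of its coordinates vanish identically. For all $i\in V$ and $y\ge0$ we require:
\begin{enumerate}
\item (Monotonicity) $\Phi_D(y)\ge\Phi_{D-i}(y_{-i})$.
\item (Deletion) If $y_i\ge1$, then $\Phi_D(y)=\Phi_{D-i}(y_{-i})$ and $F_D(y)=F_{D-i}(y_{-i})$.
\end{enumerate}
We write $J_D(y)$ for the Jacobian of $F_D$ at $y$.
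\end{definition}

Both of our algorithms are instances of Algorithm~\ref{alg:meta}. Unmarked norms are Euclidean.

\begin{algorithm}[ht]
\caption{Meta algorithm for jointly owned data}
\label{alg:meta}
\begin{algorithmic}
\STATE \textbf{Input:} database $D$, price policy $(\Phi,F)$, randomized release rule $Q$, parameters $\eps,\delta$
\STATE $\sigma\leftarrow3\sqrt{\ln(10/\delta)}/\eps$
\STATE $y^D\leftarrow\argmin_{y\ge0}\ \Phi_D(y)+\frac12\norm y^2$
\STATE Draw $Z\sim\cN(0,I_V)$, with one coordinate for each user
\STATE $X\leftarrow F_D(y^D)+\sigma J_D(y^D)Z$
\STATE Output $Q(X)$
\end{algorithmic}
\end{algorithm}

In~\cite{GGK20}, contractivity keeps two histograms close. Here it keeps two price vectors close. Fix $D$ and $i\in V$, let $\mathbf 1_i$ be the $i$th unit vector, and define the \emph{deletion path}
\begin{equation}
\label{eq:path}
y^t=\argmin_{y\ge0}\ \Phi_D(y)+\tfrac12\norm{y-t\mathbf 1_i}^2,\qquad 0\le t\le1 .
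\end{equation}

\begin{theorem}[Prices are contractive]
\label{thm:path}
For every price policy, $y^0=y^D$, $y^1_i=1$, $y^1_{-i}=y^{D-i}$, and $\norm{y^t-y^{t'}}\le|t-t'|$ for all $t,t'\in[0,1]$.
\end{theorem}

This does not give a useful bound on the sensitivity of the histogram. It allows $k$ prices to move by $1/\sqrt k$ each. If those users hold the same items, the histogram moves as much as if $\sqrt k$ users had been deleted. Releasing $F_D(y^D+\sigma Z)$ is no help either, since the noise is larger than the whole range of meaningful prices.

Algorithm~\ref{alg:meta} uses the \emph{linearization} of $F_D(y^D+\sigma Z)$. This is unbiased, and its noise averages out over the many users who support an item. It hides the first-order effect of any price change of norm at most one. The release rule only has to hide a remainder, which is controlled by the change in the Jacobian.

\begin{theorem}[Contractive prices imply DP]
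\label{thm:meta}
Let $J^t=J_D(y^t)$ and define
\begin{equation}
\label{eq:xi}
X^1=F_D(y^1)+\sigma J^1Z,\qquad
\xi=\int_0^1(J^t-J^0)\,\dot y^t\,dt+\sigma(J^1-J^0)Z .
\end{equation}
Suppose that, with probability at least $1-\delta/16$ over $Z$, the distributions $Q(X^1)$ and $Q(X^1-\xi)$ are $(\eps/2,\delta/16)$-close. Then the outputs of Algorithm~\ref{alg:meta} on $D$ and $D-i$ are $(\eps,\delta/2)$-close.
\end{theorem}

Several ingredients have precedents. Fractional deletion of users appears in~\cite{BBDS13,DSY23}, and dual prices are used for private allocation in~\cite{HHRW16}. Strong convexity is used to stabilize weights in~\cite{KMV22}. Gaussian noise with a stable data-dependent covariance is used in private mean estimation~\cite{BGS21,BHS23}. Charging a user only for items that have a real chance of release is in the spirit of~\cite{KMS21}. Our new step is to shape the noise by the Jacobian with respect to the prices, which makes $\ell_2$ stability of the prices sufficient.

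\section{Preliminaries}

We write $P\approx_{\eps,\delta}P'$, and call the two distributions $(\eps,\delta)$-close, if $P(\mathcal S)\le e^\eps P'(\mathcal S)+\delta$ and $P'(\mathcal S)\le e^\eps P(\mathcal S)+\delta$ for all events $\mathcal S$. Closeness is preserved by post-processing. Moving each of $P,P'$ by at most $\gamma$ in total variation increases $\delta$ by at most $(1+e^\eps)\gamma$. Under composition of algorithms, the privacy parameters add~\cite{DR14}.

\begin{proposition}[Gaussian mechanism {\cite[Theorem A.1]{DR14}}]
\label{prop:gauss}
Let $\eps\le1$ and $0<\delta'<1$. If $\norm c\le B$ and $\tau\ge3B\sqrt{\ln(1.25/\delta')}/\eps$, then $\cN(0,\tau^2I)\approx_{\eps/2,\delta'}\cN(c,\tau^2I)$.
\end{proposition}

A record $e$ is \emph{live} at $y$ if $y(e)\le1/2$. Since a record has at most $r$ owners, Cauchy--Schwarz gives, for all $z\in\R^V$ and all $c_e\ge0$,
\begin{equation}
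\label{eq:cs}
\sum_ec_e\,z(e)^2\le r\sum_jz_j^2\sum_{e\ni j}c_e .
\end{equation}

The next lemma is a form of advanced composition in which each coordinate is weighted by its probability of being one.

\begin{lemma}
\label{lem:bernoulli}
Let $L\ge1$. Let $P,P'$ be finite products of Bernoulli distributions with means $p_u,p'_u\in(0,1)$, and suppose the log-odds of $p_u$ and $p_u'$ differ by at most $2a_u$. If
\[
\max_ua_u\le\frac{\eps}{10L}\qquad\text{and}\qquad\sum_up_ua_u^2\le\frac{\eps^2}{200L},
\]
then $P\approx_{\eps/2,\,e^{-L}}P'$.
\end{lemma}

\begin{proof}
Let $k=4L/\eps$ and $\psi(\theta)=\ln(1+e^\theta)$. Consider one coordinate, with log-odds $\theta$ under $P$ and $\theta-\beta$ under $P'$. Direct computation gives
\[
\ln\E_{P_u}(P_u/P'_u)^k=\psi(\theta+k\beta)+k\psi(\theta-\beta)-(k+1)\psi(\theta).
\]
We have $(k+1)|\beta|\le1$, and $\psi''\le\psi'\le e\,p_u$ on $[\theta-1,\theta+1]$. The linear terms in the Taylor expansion cancel, so the expression is at most $\frac12(k^2+k)\beta^2e\,p_u\le4ek^2p_ua_u^2$. Summing over $u$ gives $\ln\E_P(P/P')^k\le(64e/200)L\le L$. By Markov's inequality, $\Pr_P[\ln(P/P')>\eps/2]\le e^{L-2L}$. This proves one direction. With $P$ and $P'$ exchanged, all arguments of $\psi$ still lie in $[\theta-1,\theta+1]$, so the same bound holds.
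\end{proof}

\section{Contractive prices imply privacy}
\label{sec:meta}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
The minimizers in \eqref{eq:path} exist and are unique by strong convexity, and $y^0=y^D$ by definition. At $t=1$, monotonicity shows that the objective is at least $\Phi_{D-i}(y_{-i})+\frac12\norm{y_{-i}}^2$. The deletion property gives equality when $y_i=1$. Hence $y^1_i=1$ and $y^1_{-i}=y^{D-i}$.

The last assertion is the standard fact that proximal maps are contractive. Extend $\Phi_D$ by $\infty$ outside the orthant. Then $t\mathbf 1_i-y^t$ is a subgradient of $\Phi_D$ at $y^t$, so
\[
\ip{(t\mathbf 1_i-y^t)-(t'\mathbf 1_i-y^{t'})}{y^t-y^{t'}}\ge0 .
\]
It follows that $\norm{y^t-y^{t'}}^2\le|t-t'|\cdot\norm{y^t-y^{t'}}$.
\end{proof}

In particular, the derivative $\dot y^t$ exists and satisfies $\norm{\dot y^t}\le1$ for almost every $t$.

\begin{proof}[Proof of Theorem~\ref{thm:meta}]
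The maps $y\mapsto F_D(y)$ and $y\mapsto F_{D-i}(y_{-i})$ are continuously differentiable. They agree on $\{y\ge0:y_i\ge1\}$, which is the closure of its interior, so their Jacobians agree there too. By Theorem~\ref{thm:path}, the output on $D-i$ is therefore distributed as $Q(X^1)$.

Define the affine map $G(z)=F_D(y^0)+J^0z$. The output on $D$ is $Q(G(\sigma Z))$. Let $c=y^1-y^0$, so that $\norm c\le1$. Since $F_D(y^1)-F_D(y^0)=\int_0^1J^t\dot y^t\,dt$, we have
\begin{equation}
\label{eq:shift}
X^1-\xi=G(\sigma Z+c).
\end{equation}
Proposition~\ref{prop:gauss} and post-processing give $Q(G(\sigma Z))\approx_{\eps/2,\delta/8}Q(G(\sigma Z+c))$. Averaging the hypothesis over $Z$ gives $Q(G(\sigma Z+c))\approx_{\eps/2,\delta/8}Q(X^1)$. Chaining the two relations gives closeness with parameters $\eps$ and $(1+e^{1/2})\delta/8\le\delta/2$.
\end{proof}

\section{Price Laplace algorithm}
\label{sec:laplace}

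\textsc{Price Laplace} takes a size parameter $N\ge2$ and a capacity $m\ge1$. Roughly, it releases items that are supported by about $d$ records with disjoint owners, and it lets each user support about $m$ released items. Section~\ref{sec:scales} removes the need to choose $m$. Set
\begin{equation}
\label{eq:params}
L=\ln\frac{32N}{\delta},\qquad d=\frac{10^5\,rL^4\sqrt m}{\eps^2},\qquad\rho=\frac d4,\qquad\lambda=\frac d{8L}.
\end{equation}
Since $\sigma\le3\sqrt L/\eps$ and $d\ge112^2rL^4/\eps^2$, we have
\begin{equation}
\label{eq:small}
1+2\sigma\sqrt L\le7L/\eps\qquad\text{and}\qquad2\sqrt{rd}\,\big(1+2\sigma\sqrt L\big)\le\lambda .
\end{equation}

\paragraph{The release rule.}
Let $p(s)=\Pr[s+\Lap(\lambda)>\rho]$, where $\Lap(\lambda)$ has density $e^{-|x|/\lambda}/2\lambda$. Then $p(0)=\frac12e^{-2L}$, and both $\ln p$ and $\ln(1-p)$ are $(1/\lambda)$-Lipschitz. Let
\[
q(s)=\max\{p(s)-p(0),\,0\}.
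\]
The rule $Q(X)$ outputs each item $u$ independently with probability $q(X_u)$. It never outputs an item with $X_u=0$.

\paragraph{The histogram.}
Let $E_u$ be the collection of records that contain $u$, and let
\[
P_u=\Big\{x\in\R_{\ge0}^{E_u}:\ \sum_{e\ni j}x_e\le1\ \text{ for all }j\in V,\quad\sum_ex_e\le d\Big\}
\]
be the set of its fractional matchings of total weight at most $d$. Define the regularizer
\[
h(x)=\frac1{4L}\int_0^x\ln(1+2Nz)\,dz,\qquad\text{so that}\qquad h''(x)=\frac1{4L\,\big(x+\frac1{2N}\big)} .
\]
For $0<x\le1$ we have $0<h(x)\le x/4$. The \emph{score} of item $u$ at prices $y$ is
\begin{equation}
\label{eq:score}
s_u(y)=\max_{x\in P_u}\ \sum_{e\in E_u}\Big[\big(1-2y(e)\big)x_e-h(x_e)\Big]\ \ge0,
\end{equation}
and $F_D(y)=(s_u(y))_{u\in U}$. The maximizer $x^u(y)$ is unique by strict concavity. It vanishes on every record with $y(e)\ge1/2$, because lowering such a coordinate keeps $x$ in $P_u$ and improves the objective. The \emph{usage} of user $j$ by item $u$ is $\ell_{j,u}(y)=\sum_{e\ni j}x^u_e(y)\in[0,1]$.

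\paragraph{The potential.}
Let $\Pi(s)=\int_0^sq(z)\,dz$, and define
\begin{equation}
\label{eq:potential}
\Phi_D(y)=\begin{cases}\dfrac1{2m}\displaystyle\sum_u\Pi(s_u(y))&\text{if }\displaystyle\sum_e|W_e|\,\big(1-y(e)\big)_+\le N,\\[1ex]\infty&\text{otherwise.}\end{cases}
\end{equation}
The constraint is vacuous on databases of size at most $N$. Its purpose is to keep the algorithm private on larger ones. It ensures that
\begin{equation}
\label{eq:live}
\sum_{e\text{ live at }y}|W_e|\le2N\qquad\text{whenever }\Phi_D(y)<\infty .
\end{equation}

\begin{algorithm}[ht]
\caption{\textsc{Price Laplace} algorithm for DPSU}
\label{alg:laplace}
\begin{algorithmic}
\STATE \textbf{Input:} database $D$, parameters $r,N,m,\eps,\delta$
\STATE Set $L,d,\rho,\lambda$ as in \eqref{eq:params}, and $\sigma\leftarrow3\sqrt{\ln(10/\delta)}/\eps$
\STATE $y\leftarrow\argmin_{y\ge0}\ \Phi_D(y)+\frac12\norm y^2$, with $\Phi_D$ as in \eqref{eq:potential}
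\STATE Draw $Z_j\sim\cN(0,1)$ independently for each user $j$
\FOR{$u\in\bigcup_eW_e$}
\STATE $X_u\leftarrow s_u(y)-2\sigma\sum_j\ell_{j,u}(y)Z_j$
\STATE Draw $\eta_u\sim\Lap(\lambda)$, and output $u$ if $X_u+\eta_u>\rho$ and $\eta_u\le\rho$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:policy}
The pair $(\Phi,F)$ is a price policy. Each map $x^u(\cdot)$ is Lipschitz, and
\[
\partial s_u/\partial y_j=-2\ell_{j,u},\qquad\norm{\nabla s_u}\le2\sqrt{rd}.
\]
In particular, Algorithm~\ref{alg:laplace} is an instance of Algorithm~\ref{alg:meta}.
\end{lemma}

\begin{proof}
Let $x=x^u(y)$ and $x'=x^u(y')$. Optimality of $x$ gives $\sum_e(1-2y(e)-h'(x_e))(x'_e-x_e)\le0$. Adding the corresponding inequality for $x'$ gives
\begin{equation}
\label{eq:vi}
\sum_e\big(h'(x'_e)-h'(x_e)\big)(x'_e-x_e)\le-2\sum_e\big(y'(e)-y(e)\big)(x'_e-x_e).
\end{equation}
As $h''\ge1/(8L)$ on $[0,1]$, the map $x^u$ is Lipschitz. The score is a maximum of affine functions of $y$ with a unique, continuous maximizer. It is therefore convex and continuously differentiable, with the stated gradient. The norm bound holds because $\sum_j\ell_{j,u}^2\le\sum_j\ell_{j,u}\le rd$.

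The function $\Pi$ is convex and nondecreasing. The constraint in \eqref{eq:potential} defines a closed convex set that contains the all-ones vector. So $\Phi_D$ is convex, lower semicontinuous and somewhere finite. Deleting records can only decrease the scores and the left side of the constraint, which proves monotonicity. If $y\ge0$ and $y_i\ge1$, the records of $i$ contribute to neither, which proves the deletion property.
\end{proof}

\subsection{Privacy analysis of \textsc{Price Laplace}}

\begin{theorem}
\label{thm:privacy}
\textsc{Price Laplace} is $(\eps,\delta/2)$-DP on all databases with at most $r$ owners per record, whatever their size.
\end{theorem}

Fix $D$ and $i$, and consider the deletion path \eqref{eq:path}. We first show that no user is overloaded anywhere on the path. Define the \emph{load} of user $j$ as $\Lambda_j(y)=\sum_uq(s_u(y))\,\ell_{j,u}(y)$.

\begin{lemma}
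\label{lem:load}
For all $j$ and $t$ we have $\Lambda_j(y^t)\le m$. If $D$ has size at most $N$, then $\Lambda_j(y^D)=m\,y^D_j$.
\end{lemma}

\begin{proof}
Raising $y_j$ preserves the constraint in \eqref{eq:potential}. So the right derivative of the objective of \eqref{eq:path} in coordinate $j$ is nonnegative at $y^t$:
\[
-\Lambda_j(y^t)/m+y^t_j-t\cdot\mathbf 1[j=i]\ge0 .
\]
Thus $\Lambda_j(y^t)\le m\,y^t_j$. This is at most $m$ if $y^t_j\le1$, and otherwise the load is zero. Now suppose $t=0$ and the constraint is vacuous. If $y^D_j>0$, the derivative vanishes. If $y^D_j=0$, the inequality forces the load to be zero. In both cases $\Lambda_j(y^D)=m\,y^D_j$.
\end{proof}

Next we show that the gradient of a score reacts to a price only in proportion to the corresponding usage. This is the purpose of the regularizer $h$. At time $t$, put
\[
\tilde\ell_{j,u}(t)=\sum_{\substack{e\in E_u,\ e\ni j\\ e\text{ live at }y^t}}\Big(x^u_e(y^t)+\frac1{2N}\Big).
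\]
Using \eqref{eq:live}, Lemma~\ref{lem:load} and $p\le q+p(0)$, we get
\begin{equation}
\label{eq:tilde}
\tilde\ell_{j,u}(t)\le2,\qquad\sum_up(s_u(y^t))\,\tilde\ell_{j,u}(t)\le m+2Np(0)+1\le3m .
\end{equation}

\begin{lemma}
\label{lem:smooth}
For every item $u$ and almost every $t$,
\[
\norm{\frac{d}{dt}\nabla s_u(y^t)}^2\le512\,r^2L^2\sum_j\tilde\ell_{j,u}(t)\,(\dot y^t_j)^2 .
\]
\end{lemma}

\begin{proof}
Both $y^t$ and $x=x^u(y^t)$ are Lipschitz in $t$. Fix a time at which both are differentiable, and write $\tilde x_e=x_e+1/(2N)$. If $e$ is not live, then $x_e$ vanishes at all nearby times, so $\dot x_e=0$. All sums over $e$ below range over the live records of $E_u$.

Apply \eqref{eq:vi} at times $t$ and $t'$, divide by $(t'-t)^2$, and let $t'\to t$. This gives
\[
\frac1{4L}\sum_e\frac{\dot x_e^2}{\tilde x_e}\le-2\sum_e\dot y(e)\,\dot x_e
\le2\Big(\sum_e\frac{\dot x_e^2}{\tilde x_e}\Big)^{1/2}\Big(\sum_e\tilde x_e\,\dot y(e)^2\Big)^{1/2}.
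\]
Together with \eqref{eq:cs}, it yields $\sum_e\dot x_e^2/\tilde x_e\le64\,rL^2\sum_j\tilde\ell_{j,u}\,\dot y_j^2$. By Cauchy--Schwarz and \eqref{eq:tilde},
\[
\sum_j\Big(\sum_{e\ni j}\dot x_e\Big)^2\le\sum_j\tilde\ell_{j,u}\sum_{e\ni j}\frac{\dot x_e^2}{\tilde x_e}\le2r\sum_e\frac{\dot x_e^2}{\tilde x_e}.
\]
The quantity to be bounded is four times the left side.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:privacy}]
We verify the hypothesis of Theorem~\ref{thm:meta}. Let $U^*$ be the set of items contained in a record that is live at $y^0$ or at $y^1$. By \eqref{eq:live}, $|U^*|\le4N$. For $u\notin U^*$, the score and its gradient vanish at both endpoints. So $X^1_u=0$, and $X^1_u-\xi_u=0$ by \eqref{eq:shift}. Such items are output in neither case.

Let $\kappa_u=\int_0^1\norm{\frac d{dt}\nabla s_u(y^t)}dt$. Jensen's inequality, Lemma~\ref{lem:smooth} and \eqref{eq:tilde} give
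\begin{equation}
\label{eq:kappa}
\kappa_u^2\le512\,r^2L^2\int_0^1\sum_j\tilde\ell_{j,u}(t)(\dot y^t_j)^2\,dt\le(32rL)^2 .
\end{equation}
Call $Z$ \emph{good} if for all $u\in U^*$,
\[
|\ip{\nabla s_u(y^1)}Z|\le2\sqrt L\cdot2\sqrt{rd}\qquad\text{and}\qquad|\ip{\nabla s_u(y^1)-\nabla s_u(y^0)}Z|\le2\sqrt L\,\kappa_u .
\]
The path does not depend on $Z$, so each inequality fails with probability at most $2e^{-2L}$. Hence $Z$ is good except with probability $16Ne^{-2L}\le\delta/16$. Fix a good $Z$, and put $a_u=|\xi_u|/\lambda$ for $u\in U^*$.

\begin{claim}
$\max_{u\in U^*}a_u\le\eps/(10L)$ and $\sum_{u\in U^*}p(X^1_u)\,a_u^2\le\eps^2/(200L)$.
\end{claim}

\begin{proof}
By \eqref{eq:xi} and \eqref{eq:small}, $|\xi_u|\le(1+2\sigma\sqrt L)\kappa_u\le7L\kappa_u/\eps$. Therefore
\[
a_u\le\frac{56L^2\kappa_u}{\eps d}\le\frac{1792\,rL^3}{\eps d}\le\frac{\eps}{10L}.
\]
For every $t$, Lemma~\ref{lem:policy} gives $|s_u(y^1)-s_u(y^t)|\le2\sqrt{rd}$. Since $Z$ is good, \eqref{eq:small} gives $|X^1_u-s_u(y^t)|\le\lambda$, and so $p(X^1_u)\le e\cdot p(s_u(y^t))$. Now \eqref{eq:kappa} and \eqref{eq:tilde} imply
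\[
\sum_{u\in U^*}p(X^1_u)\kappa_u^2\le512e\,r^2L^2\int_0^1\sum_j(\dot y^t_j)^2\sum_up(s_u(y^t))\,\tilde\ell_{j,u}(t)\,dt\le4200\,r^2L^2m .
\]
Substituting the value of $d$, we obtain
\[
\sum_{u\in U^*}p(X^1_u)\,a_u^2\le\frac{56^2\cdot4200\,r^2L^6m}{\eps^2d^2}\le\frac{1.4\cdot10^7}{10^{10}}\cdot\frac{\eps^2}{L^2}\le\frac{\eps^2}{200L}.\qedhere
\]
\end{proof}

The log-odds of $p$ are $(2/\lambda)$-Lipschitz. By Lemma~\ref{lem:bernoulli}, the Bernoulli products on $U^*$ with means $p(X^1_u)$ and $p(X^1_u-\xi_u)$ are $(\eps/2,e^{-L})$-close. Replacing $p$ by $q$ moves each of them by at most $4Np(0)=2Ne^{-2L}$ in total variation. Hence $Q(X^1)$ and $Q(X^1-\xi)$ are close with parameters $\eps/2$ and $e^{-L}+6Ne^{-2L}\le\delta/16$. Theorem~\ref{thm:meta} completes the proof.
\end{proof}

\subsection{Utility analysis of \textsc{Price Laplace}}

A \emph{certificate} for item $u$ is a vector $z^u\in P_u$ with $\sum_ez^u_e=d$. A family of certificates $(z^u)_{u\in A}$ has \emph{congestion} at most $\Delta$ if $\sum_{u\in A}\sum_{e\ni j}z^u_e\le\Delta$ for every user $j$.

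\begin{theorem}
\label{thm:utility}
Let $S$ be the output of \textsc{Price Laplace} on a database of size at most $N$.
\begin{enumerate}
\item If the items of $A$ have certificates of congestion at most $\Delta$, then
\[
\E|A\setminus S|\le\frac{16\,r\Delta}{m}\,\E|S|+e^{-L}|A| .
\]
\item If $u$ has a certificate supported on records all of whose owners satisfy $|W_j|\le m/(8r)$, then $\Pr[u\notin S]\le e^{-L}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $y=y^D$ and $s_u=s_u(y)$. Call a certified item \emph{blocked} if $\sum_ez^u_e\,y(e)>d/8$.

Suppose that $u$ is not blocked. Substituting $z^u$ in \eqref{eq:score} gives $s_u\ge d-d/4-d/4=2\rho$. By \eqref{eq:small}, $|X_u-s_u|\le\lambda$ except with probability $2e^{-2L}$. Since $\rho=2L\lambda$,
\begin{equation}
\label{eq:unblocked}
\Pr[u\notin S]\le2e^{-2L}+\big(1-p(2\rho-\lambda)\big)+p(0)\le4e^{-2L}\le e^{-L}.
\end{equation}

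It remains to show that the prices can block many items only if many items are released. For every item, $X_u$ is symmetric about $s_u$, and $q$ is nonnegative and nondecreasing. So $\Pr[u\in S]\ge q(s_u)/2$. By Lemma~\ref{lem:load},
\[
m\sum_jy_j=\sum_uq(s_u)\sum_j\ell_{j,u}(y)\le rd\sum_uq(s_u)\le2rd\,\E|S| .
\]
The congestion bound gives $\sum_{u\in A}\sum_ez^u_e\,y(e)\le\Delta\sum_jy_j$. Hence the number of blocked items in $A$ is at most $(8\Delta/d)\sum_jy_j\le(16r\Delta/m)\,\E|S|$. With \eqref{eq:unblocked}, this proves the first part.

For the second part, $y_j=\Lambda_j(y)/m\le|W_j|/m$. Every record in the certificate therefore has $y(e)\le1/8$, and $u$ is not blocked.
\end{proof}

\subsection{Competing with the offline optimum}
\label{sec:scales}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $K=\lceil\log_2N\rceil$. For $k=0,\dots,K-1$, run \textsc{Price Laplace} independently with privacy parameters $(\eps/K,\alpha\delta/K)$ and capacity $m_k=64\,rK4^k/\alpha$. Call the result $S_k$, and output $S=\bigcup_kS_k$. By Theorem~\ref{thm:privacy} and composition, this is $(\eps,\delta/2)$-DP. All runs have $L=\ln(32NK/\alpha\delta)$, and run $k$ has $d=d_k=2^kd_0$. Set
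\[
\Gamma=1+Kd_0=1+\frac{8\cdot10^5\,r^{3/2}K^{7/2}L^4}{\sqrt\alpha\,\eps^2},
\]
which is of the claimed order.

Let $w$ be a feasible allocation, and let $A$ be the set of items that it fills to weight at least $\Gamma$. Feasibility gives $w_{j,u}^2\le\cost_j(w)\le1$. Say that the pair $(e,u)$ has \emph{class} $k$ if
\[
2^{-k-1}<\max_{j\in e}w_{j,u}\le2^{-k}.
\]
A pair that is in none of the classes $0,\dots,K-1$ has $w_{e,u}\le2^{-K}\le1/N$. All such pairs together have weight at most $1$. So each $u\in A$ receives weight at least $d_0$ from some class $k<K$. Choose one such $k$ and place $u$ in $A_k$.

For $u\in A_k$, let $z^u_e=2^kw_{e,u}$ on pairs of class $k$, and $z^u_e=0$ on the others. Then $\sum_ez^u_e\ge d_k$. If $j$ owns a record in the support of $z^u$, then $\sum_{e\ni j}z^u_e\le2^kw_{j,u}\le1$. After scaling down, $z^u$ is therefore a certificate for run $k$. On pairs of class $k$ we have $1<2^{k+1}\max_{j\in e}w_{j,u}$, so every user $i$ satisfies
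\[
\sum_{u\in A_k}\sum_{e\ni i}z^u_e\le2^k\cdot2^{k+1}\cost_i(w)\le2\cdot4^k .
\]
Theorem~\ref{thm:utility} and the bound $e^{-L}\le\alpha/2$ now give $\E|A_k\setminus S_k|\le\frac{\alpha}{2K}\E|S_k|+\frac\alpha2|A_k|$. Summing over $k$,
\[
|A|-\E|S|\le\E|A\setminus S|\le\frac\alpha2\,\E|S|+\frac\alpha2\,|A| .
\]
Hence $\E|S|\ge\frac{2-\alpha}{2+\alpha}|A|\ge(1-\alpha+\alpha^2/3)|A|$. The running time is treated in Appendix~\ref{sec:time}.
\end{proof}

\section{Price Gaussian algorithm}
\label{sec:gaussian}

We now prove Theorem~\ref{thm:sums}, so the coordinates of the histogram are those of $\R^n$. Let $f$ equal $1$ on $(-\infty,\frac14]$, $1-32(s-\frac14)^2$ on $[\frac14,\frac38]$, $32(\frac12-s)^2$ on $[\frac38,\frac12]$, and $0$ on $[\frac12,\infty)$. Then $|f'|\le8$, and $f'$ is $64$-Lipschitz. Define
\[
F_D(y)=\sum_ef(y(e))\,v_e,\qquad
\Phi_D(y)=\begin{cases}0&\text{if }\sum_{e\ni j}(1-y(e))_+\le b\text{ for all }j,\\\infty&\text{otherwise.}\end{cases}
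\]
This is a price policy. The feasible set is closed and convex, and it contains the all-ones vector. Deleting records relaxes the constraints, and records with $y(e)\ge1$ contribute to neither $F_D$ nor the constraints.

\textsc{Price Gaussian} is Algorithm~\ref{alg:meta} with this policy and with $Q(X)=X+\cN(0,\tau^2I)$, where
\[
B=128\,rb\Big(1+\sigma\big(1+\sqrt{2\ln(16/\delta)}\big)\Big),\qquad\tau=3B\sqrt{\ln(20/\delta)}/\eps .
\]

\begin{proof}[Proof of Theorem~\ref{thm:sums}]
\emph{Privacy.} At every point of the deletion path, each user owns at most $2b$ live records. Column $j$ of $J^t$ is $\sum_{e\ni j}f'(y^t(e))v_e$. For almost every $t$, Cauchy--Schwarz and \eqref{eq:cs} bound the Frobenius norm of the derivative:
\[
\lVert\dot J^t\rVert_F^2\le64^2\sum_j\Big(\sum_{\text{live }e\ni j}|\dot y^t(e)|\Big)^2\le64^2\cdot2br\sum_{\text{live }e}\dot y^t(e)^2\le(128\,rb)^2 .
\]
So $\norm{J^t-J^0}_F\le128\,rb$ for all $t$. For any matrix $M$, Gaussian concentration gives $\norm{MZ}\le\norm M_F\big(1+\sqrt{2\ln(16/\delta)}\big)$ except with probability $\delta/16$. Hence $\norm\xi\le B$ except with that probability. Proposition~\ref{prop:gauss} then supplies the hypothesis of Theorem~\ref{thm:meta}.

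\emph{Accuracy.} Let $y=y^D$. The indicator vector of $T$ is feasible, so $\norm y^2\le|T|$. By \eqref{eq:cs}, $\sum_{e\in D-T}y(e)^2\le rb|T|$. Therefore at most $16rb|T|$ records of $D-T$ have $y(e)>1/4$. Also, at most $2b|T|$ live records have an owner in $T$. Call these at most $18rb|T|$ records \emph{exceptional}.

Every other record has $f'(y(e))=0$. Its weight $f(y(e))$ is $1$ if it belongs to $D-T$, and $0$ otherwise. Thus $\norm{F_D(y)-\sum_{e\in D-T}v_e}\le18rb|T|$. Let $k_j$ be the number of records of user $j$ with $f'(y(e))\ne0$. These records are live and exceptional, so $k_j\le2b$ and $\sum_jk_j\le18r^2b|T|$. Hence
\[
\E\norm{\sigma J_D(y)Z}^2=\sigma^2\norm{J_D(y)}_F^2\le64\sigma^2\sum_jk_j^2\le(48\,\sigma rb)^2|T| .
\]
The triangle inequality gives the stated bound. The running time is treated in Appendix~\ref{sec:time}.
\end{proof}

\section{Lower bounds}
\label{sec:lower}

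The following bounds already hold for $r=1$. The first is the group privacy argument behind~\cite{DVGM22}. The second is a routine fingerprinting argument~\cite{Tar08,BUV14}.

\begin{proposition}
Let an $(\eps,\delta)$-DP algorithm, with $\eps\le1$, always output a set $S\subseteq\bigcup_eW_e$.
\begin{enumerate}
\item If $\E|S|\ge\frac12\OPT_\Gamma(D)$ on all single-owner databases of size at most $\lceil\Gamma\rceil$, then $\lceil\Gamma\rceil\ge\frac1\eps\ln(1+\frac\eps{2\delta})$.
\item Consider databases in which $k$ users each own one record, with items from $\{1,\dots,\Delta\}$. Suppose that on all of them, $\E|S|$ is at least half the number of items held by all $k$ users. Then $k=\Omega(\min\{\sqrt\Delta,1/\delta\})$.
\end{enumerate}
\end{proposition}

\begin{proof}
For the first part, let $k=\lceil\Gamma\rceil$ users hold the same single item, so that $\OPT_\Gamma=1$. Deleting the users one at a time shows that $\frac12\le\delta(e^{k\eps}-1)/(e^\eps-1)$, which gives the bound.

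For the second part, draw a bias $\theta_u$ independently for each item. With probability $4/5$ it equals $1$. Otherwise it has density $1/(\pi\sqrt{\theta(1-\theta)})$ on $(0,1)$. Each user $i$ holds $u$ independently with probability $\theta_u$, and we let $I_{i,u}$ indicate this event. Let $g_u(\theta)$ be the probability that $u\in S$ when $\theta_u$ is fixed to $\theta$. It is a polynomial with $g_u(0)=0$. The hypothesis gives $\frac25\Delta\le\E|S|\le\sum_u(\frac45g_u(1)+\frac15)$, so $\sum_ug_u(1)\ge\Delta/4$.

Put $\zeta_{i,u}=\pi(I_{i,u}-\theta_u)/\sqrt{\theta_u(1-\theta_u)}$ if $\theta_u<1$, and $\zeta_{i,u}=0$ otherwise. We have
\[
\E\Big[\mathbf 1[u\in S]\sum_i(I_{i,u}-\theta_u)\ \Big|\ \theta_u\Big]=\theta_u(1-\theta_u)\,g_u'(\theta_u),
\]
and therefore $\sum_i\E\sum_{u\in S}\zeta_{i,u}=\frac15\sum_u\int_0^1g_u'\ge\Delta/20$.

Let $S'$ be the output when user $i$ is deleted. Given the biases, the variables $(\zeta_{i,u})_u$ are independent of each other and of $S'$, with mean zero and variance at most $\pi^2$. Applying privacy for each fixed database and then averaging,
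\[
\E\sum_{u\in S}\zeta_{i,u}\le e\cdot\E\Big|\sum_{u\in S'}\zeta_{i,u}\Big|+\delta\,\E\sum_u|\zeta_{i,u}|\le e\pi\sqrt\Delta+\delta\pi\Delta .
\]
Summing over the $k$ users completes the proof.
\end{proof}

\section{Conclusions and open problems}

Private set union does not require that records have one owner, or that the pattern of ownership be public. With at most $r$ owners per record, an efficient algorithm releases nearly as many items as the offline optimum of Definition~\ref{def:opt}, at a threshold that is polynomial in $r$ and $1/\eps$ and polylogarithmic in $N/\delta$.

Three questions remain. First, our threshold scales as $\eps^{-2}$ and the lower bound as $\eps^{-1}$. The second factor arises because the release rule must hide the change in a noise term of scale $\sigma$. Second, $\cost_i(w)$ can exceed $\sum_uw_{i,u}^2$ when a co-owner of $i$ has a larger share in the same item. We do not know whether a similar theorem holds for the more generous budget $\sum_uw_{i,u}^2\le1$ when $r\ge2$. Third, use on real corpora would need much smaller constants and a solver that works in a few passes over the data.

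\appendix
\section{Running time}
\label{sec:time}

As is customary, we assume that Gaussian and Laplace noise can be sampled exactly. We show that it suffices to solve the convex programs approximately. Let $M$ be the sum of the input length, $r$, $N$ (or $b$), $1/\eps$, $1/\alpha$ and $\log(1/\delta)$.

By the deletion property, lowering a price that exceeds $1$ down to $1$ does not change $\Phi_D$. So $y^D\in[0,1]^V$. For both policies, the feasible part of this cube has an explicit separation oracle and contains $[1-1/M,1]^V$. Each score \eqref{eq:score} is the maximum of a $1/(8L)$-strongly concave function over an explicit polytope, and the objective defining $y^D$ is $1$-strongly convex. All Lipschitz constants involved, including that of $x^u(\cdot)$ given by \eqref{eq:vi}, are polynomial in $M$. The ellipsoid method~\cite{GLS88} therefore computes $y^D$, $F_D(y^D)$ and $J_D(y^D)$ to entrywise error $\gamma$ in time polynomial in the input length and $\log(M/\gamma)$.

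Run the exact and approximate algorithms with the same $Z$. Their vectors $X$ differ by $\gamma\cdot\mathrm{poly}(M)$ in root mean square. The function $q$ is $(1/\lambda)$-Lipschitz, and two Gaussians with covariance $\tau^2I$ are at total variation distance at most $1/\tau$ times the distance between their means. So the two outputs are at total variation distance $\gamma\cdot\mathrm{poly}(M)$.

For Theorem~\ref{thm:main}, choose $\gamma$ so that this distance is at most $\alpha^2\delta/(8N)$. The exact algorithm is $(\eps,\delta/2)$-DP, so the approximate one is $(\eps,\delta)$-DP. On databases of size at most $N$, the expected output size changes by less than $\alpha^2/3$. The slack in Section~\ref{sec:scales} covers this whenever $\OPT_\Gamma(D)\ge1$, and otherwise there is nothing to prove.

For Theorem~\ref{thm:sums}, first check whether every user owns at most $b$ records. If so, $y^D=0$ and $X=\sum_ev_e$ exactly. If not, then $|T|\ge1$, and it suffices to make the total variation distance at most $\delta/8$ and the added root mean square error in $X$ at most $1$.

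\end{document}
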